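\documentclass[10pt,letterpaper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\medskip}

\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\cK{\mathcal{K}}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\U{\mathbb{U}}

\begin{document}

\title{On the convergence of model predictive control\\ with a generalized terminal state constraint,\\ without a descent assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract - A generalized terminal state constraint lets the predictions of a Model Predictive Control (MPC) law end at any admissible steady state. Fagiano and Teel showed that the cost of this steady state can be brought within any $\epsilon>0$ of the optimum in finite time, if a uniformly better (or optimal) steady state can be reached from every steady state within one horizon. This paper replaces their descent assumption by a weaker reachability condition. The condition is necessary and sufficient for some controller that respects the terminal constraint to attain the optimum despite small feasibility-preserving perturbations. Whenever it holds, one explicit algorithm attains the optimum exactly and in finite time, with any terminal weight, and its nominal accumulated cost in excess of the best steady state is bounded. The algorithm adds to the usual cost a penalty, of sufficiently fine resolution, on the points already visited. We assume bounded sets and costs, and a solver that is global up to a fixed error. Under continuity and local controllability at the steady states, the horizon needed exceeds by at most the controllability index that of any successful scheme whose predictions stay in the interior of the state constraints. The bound on the convergence time is optimal in the worst case, up to a constant factor, among controllers that use the model only through their predictions. Three examples compare the results with the earlier ones.}

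\section{Introduction}\label{S:Intro}
A classical way to make Model Predictive Control (MPC) recursively feasible is to require that each prediction end at a prescribed steady state \cite{MRRS00}. In \emph{tracking MPC} this is the set point. In \emph{economic MPC} it is a steady state with the least stage cost $l^s$, and the asymptotic average cost of the closed loop is then at most $l^s$ \cite{AAR12}. In both cases the prediction horizon $N$ must cover the whole transient. Much shorter horizons become feasible if the terminal steady state is a decision variable of the finite horizon optimal control problem (FHOCP), as proposed for tracking by Limon et al.\ \cite{LAAC08} and for general costs by Fagiano and Teel \cite{FT}. One must then prove that the terminal steady state finds its way to an optimal one.

The main theorem of \cite{FT} does so under a \emph{descent assumption}: from each steady state, $N$ steps suffice to reach another one that is optimal, or cheaper by a fixed amount. With a terminal weight of order $1/\epsilon$, the terminal cost then falls to $l^s+\epsilon$ or below in finite time. M\"uller, Angeli and Allg\"ower \cite{MAA13} tuned the weight on line and bounded the average cost by the best steady state that is robustly achievable from the limit set of the closed loop. With terminal regions they obtained a local minimum of the cost on the set of steady states \cite{MAA14}, a result extended to periodic orbits in \cite{KMA20}. In all these schemes the terminal cost is not allowed to increase, and a local minimum can retain it forever. Global results for tracking rely on convexity \cite{LFAA18}, or on an offset cost that contains a complete path of steady states leading to the target \cite{SKA23,KZSCZ25}, so that such a path must exist. In \cite{SMA22} a second predicted trajectory is used to escape local minima caused by obstacles. To our knowledge, no earlier result characterizes the systems and horizons for which the optimum can be attained. The question already arises in the pendulum example of \cite{FT}, where the descent assumption is verified for $N=141$ while the simulations succeed with $N=100$.

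We give such a characterization for convergence that survives small feasibility-preserving perturbations. The standing assumptions are boundedness of the relevant sets and costs, and global optimization up to a fixed error. Our main result, Theorem \ref{T:main}, states that if \emph{any} controller respecting the generalized terminal constraint attains a given terminal cost in this sense, then so does one explicit algorithm, once its resolution is fine enough. The corresponding condition follows from the hypotheses of \cite{FT}, and it allows for local minima and for disconnected sets of steady states. When it holds at the level $l^s$, the conclusion of \cite{FT} is obtained with $\epsilon=0$ and with any terminal weight, and the nominal accumulated excess cost is bounded (Theorem \ref{T:perf}). For continuous, locally controllable systems, the robustness requirement costs at most a controllability index in the horizon, relative to any scheme that predicts in the interior of the state constraints (Theorem \ref{T:horizon}). We also give a variant with asymptotic guarantees that needs neither $l^s$ nor a resolution (Theorem \ref{T:free}), and a matching worst-case lower bound on the convergence time for controllers that see the model only through their predictions (Theorem \ref{T:lower}).

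The rule by which our algorithm updates its penalty comes from real-time heuristic search. It is that of Korf's LRTA$^*$ \cite{Korf90}, whose min--max version on finite graphs was analyzed, with tight bounds, by Koenig and Simmons \cite{KS95}. Propositions \ref{P:upper} and \ref{P:count} adapt this analysis to a continuum of states and to inexact minimization, and our lower bound uses resets as in \cite{KS96}. Related ideas for continuous spaces appear in \cite{MA95,NYW19,VOBL20}. The last of these works places penalties on balls and uses covering numbers, although its guarantees still involve the number of states.

Section \ref{S:ProFor} fixes the setting and recalls the theorem of \cite{FT}. The algorithm is introduced in Section \ref{S:Algo} and analyzed in Section \ref{S:Prop}. Sections \ref{S:Example} and \ref{S:Concl} contain examples and closing comments, and a counting argument is deferred to the Appendix.

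\section{Notation and problem formulation}\label{S:ProFor}
The plant is
\begin{equation}\label{E:system}
x(t+1)=f(x(t),u(t)),
\end{equation}
with $f:\R^n\times\R^m\rightarrow\R^n$, constraint sets $\X\subseteq\R^n$ and $\U\subseteq\R^m$, and stage cost $l:\R^n\times\R^m\rightarrow\R$. Norms are Euclidean. Let
\[
\varnothing\neq\cZ\subseteq\{(x,u)\in\X\times\U:f(x,u)=x\}
\]
be the set of fixed points at which a prediction may end. In \cite{FT} it consists of all the admissible fixed points, while other works keep only those at a distance from the constraints \cite{LFAA18,KMA20}. By a \emph{steady state} we mean the state of a pair in $\cZ$. Fix a horizon $N\geq1$.

\begin{definition}\label{D:plan}(Plans and feasibility sets)
A sequence $V=\{v(0|t),\ldots,v(N|t)\}$ in $\U$ is a plan from $x(t)$ if the states given by $x(0|t)=x(t)$ and $x(j+1|t)=f(x(j|t),v(j|t))$ satisfy
\begin{equation}\label{E:plan}
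x(j|t)\in\X,\ j=1,\ldots,N,\qquad z(x(t),V)\doteq(x(N|t),v(N|t))\in\cZ.
\end{equation}
We call $z(x(t),V)$ its terminal pair and $l(z(x(t),V))$ its terminal cost. The set of states from which a plan exists is $\cF$. The set of states from which a plan with terminal cost at most $\lambda$ exists is $\cF(\lambda)$.
\end{definition}

The second condition in \eqref{E:plan} is the generalized terminal state constraint. The \emph{shifted plan} $\{v(1|t),\ldots,v(N|t),v(N|t)\}$ is a plan from $x(1|t)$ with the same terminal pair. Let $\cX_1\subseteq\cF$ be the set of states in $\X$ that can be steered to a steady state in at most $N-1$ steps without violating the constraints. An input $u\in\U$ is the first element of a plan from $x$ if and only if $f(x,u)\in\cX_1$.

\begin{assumption}\label{A:bounded}(Boundedness)
The sets $\cX_1$ and $\cZ$ are bounded. The cost $l$ is bounded on $\cF\times\U$, and it attains its minimum $l^s$ over $\cZ$ at a pair $z^s=(x^s,u^s)$.
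\end{assumption}

This follows from the hypotheses of \cite{FT}, where $z^s$ exists, $\cF$ is bounded, $\U$ is compact and $l$ is continuous on $\overline{\cF}\times\U$. We write $\Delta\doteq\sup l-\inf l$, both taken over $\cF\times\U$. For a weight $\beta\geq0$, the cost of a plan is
\begin{equation}\label{E:cost}
J(x(t),V)\doteq\sum_{j=0}^{N-1}l(x(j|t),v(j|t))+\beta\,l(x(N|t),v(N|t)).
\end{equation}
All predicted states lie in $\cF$, so any two values of $J$ differ by at most $(N+\beta)\Delta$. The FHOCP of \cite{FT} is
\begin{equation}\label{E:P}
\cP(\lambda,x):\qquad\min_V J(x,V)\quad\text{over the plans from $x$ with }l(z(x,V))\leq\lambda.
\end{equation}
It is feasible exactly when $x\in\cF(\lambda)$. If the minimizer $z^s$ is unique, $\cP(l^s,x)$ is the classical problem with the constraint $x(N|t)=x^s$.

\begin{definition}\label{D:descent}(Descent property)
The descent property holds with $\overline{\epsilon}>0$ if, for each $(x,u)\in\cZ$, there is a plan from $x$ with terminal cost at most $\max\{l^s,\,l(x,u)-\overline{\epsilon}\}$.
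\end{definition}

This is Assumption 7 of \cite{FT}, for the horizon in use. Algorithm 3 of \cite{FT} solves $\cP(\lambda,x(t))$ with $\lambda$ equal to the previous terminal cost. It falls back on the shifted plan unless the terminal cost has decreased by $\epsilon$ or is at most $l^s+\epsilon$. Let $\eta$ bound the difference between the sums in \eqref{E:cost} for any two plans from the same state; $\eta=N\Delta$ will always do. Theorem 3 of \cite{FT} states that, given boundedness, continuity, a global solver and the descent property, if $0<2\epsilon\leq\overline{\epsilon}$ and $\beta\geq\eta/\epsilon$, then from each $x(0)\in\cF$ a terminal cost of at most $l^s+\epsilon$ is obtained in finite time. This is the statement that we improve.

\section{Generalized terminal state constraint with memory}\label{S:Algo}
A plan can be used in two ways, which we call \emph{moves}. A \emph{step} applies its first input and leads to the \emph{node} $x(1|t)\in\cX_1$. A \emph{transfer} applies its first $N$ inputs and leads to the node $z(x(t),V)\in\cZ$. A new plan is selected when the move is over. The designer enables steps, transfers, or both. This choice is fixed, and our results hold for each of the three options unless one is specified.

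Let $\cY$ be the set of nodes, that is $\cX_1$, $\cZ$ or their disjoint union, respectively. The distance $d(y,y')$ is $\|y-y'\|$ for nodes of the same kind, and $+\infty$ otherwise. The state of a node $y$ is denoted by $\xi(y)\in\cF$. The set of nodes to which the enabled moves from $x$ lead is $\cY(x)$. Finally, $M(\delta)$ is the least number of cells in a partition of $\cY$ into sets of diameter at most $\delta$. By Assumption \ref{A:bounded} it is finite, and $M(\delta)=O(\delta^{-n-m})$ as $\delta\rightarrow0$. With transfers only, it depends on $\cZ$ alone.

For a bounded penalty $H:\cY\rightarrow[0,\infty)$, consider the FHOCP
\begin{equation}\label{E:Q}
\cQ(H,x):\qquad\min_V\Big(J(x,V)+\min_yH(y)\Big)\quad\text{over all plans from }x,
\end{equation}
where $y$ ranges over the one or two nodes to which the enabled moves of $V$ lead. The decision variables are those of $\cP$, and the bound on the terminal cost is absent.

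\begin{assumption}\label{A:solver}(Solution of the FHOCPs)
\begin{description}
\item[I)] The solver returns a feasible point of $\cP(\lambda,x)$ whenever one exists, and reports infeasibility otherwise. When started from a feasible point, it does not increase the cost.
\item[II)] There is $e\geq0$ such that, for each problem $\cQ(H,x)$ that it is given, the solver returns a plan whose cost is within $e$ of the infimum.
\end{description}
\end{assumption}

Given a resolution $\delta>0$, let $\varphi:[0,\infty]\rightarrow[0,1]$ equal $1$ on $[0,2\delta]$, equal $0$ on $[3\delta,\infty]$, and be affine in between. The index $k$ below counts moves.

\medskip
\noindent\textbf{Algorithm 1} \emph{(Control with generalized terminal state constraint and memory)}
{\itshape
\begin{enumerate}
\item (initialization) Choose a level $\lambda$ and parameters $\beta\geq0$, $\gamma>0$, $\delta>0$. Given $x(0)\in\cF$, set $t=k=0$ and $H_0=H_1\equiv0$.
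\item If $\cP(\lambda,x(t))$ is feasible, go to 5).
\item Solve $\cQ(H_k,x(t))$. Among the enabled moves of the plan obtained, take one whose node $\hat{y}_{k+1}$ has the least value of $H_k$, preferring the transfer in case of a tie. Execute it, advance $t$ accordingly, and let $y_{k+1}$ be the node reached.
\item If $k\geq1$, set
\begin{equation}\label{E:update}
h_k=\gamma+H_k(\hat{y}_{k+1}),\qquad H_{k+1}(y)=\max\{H_k(y),\;h_k\,\varphi(d(y,y_k))\}.
\end{equation}
In any case, increase $k$ by one and go to 2).
\item From now on, at each time $t$, solve $\cP(\lambda,x(t))$ and apply the first input. After the first such time, start the solver from the shifted plan.
\end{enumerate}}

The natural choice is $\lambda=l^s$, a number that Algorithm 3 of \cite{FT} also uses. In \emph{nominal} operation the plant obeys \eqref{E:system} and $y_{k+1}=\hat{y}_{k+1}$; the two symbols will differ when perturbations are introduced. By \eqref{E:update}, a node that is left receives a penalty exceeding by $\gamma$ the current penalty of its successor. A region in which the system lingers thus becomes more and more expensive.

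\begin{thm}\label{T:feas}
Let Assumptions \ref{A:bounded}--\ref{A:solver} hold. For all parameter values and all $x(0)\in\cF$, the nominal closed loop given by Algorithm 1 has the following properties:
\begin{description}
\item[a)] (recursive feasibility) all the problems solved at 3) and 5) are feasible;
\item[b)] (constraint satisfaction) $u(t)\in\U$ for $t\geq0$, and $x(t)\in\X\cap\cF$ for $t>0$.
\end{description}
\end{thm}
\begin{pf}
The plant always follows an initial part of a plan. Hence $u(t)\in\U$ and $x(t+1)\in\cX_1\subseteq\X\cap\cF$, and $\cQ$ is feasible at every state of $\cF$. The first problem solved at 5) is feasible by the test at 2). Each later one is feasible because shifting preserves the terminal pair.
\end{pf}

\begin{remark}\label{R:effort}
Until 5) is reached, each move requires two FHOCPs of horizon $N$ and the storage of one pair $(y_k,h_k)$. The penalty is continuous but not convex, so $\cQ$ may be harder than $\cP$. Assumption \ref{A:solver} is the counterpart of the global optimality assumed in \cite{FT}, and $e$ need not be small.
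\end{remark}

\section{Guaranteed properties of MPC with generalized terminal state constraint and memory}\label{S:Prop}
We begin by describing the controllers with which Algorithm 1 will be compared.

\begin{definition}\label{D:strategy}(Strategies and perturbations)
A strategy is any rule that selects a plan and an enabled move, at time zero and at the end of each move, as a function of the past. Under $w$-perturbations, the node $\hat{y}$ of each move may be replaced by any $y\in\cY$ with $d(y,\hat{y})\leq w$, and the process continues from $\xi(y)$. A strategy attains the level $\lambda$ under $w$-perturbations if, for every $x(0)\in\cF$ and every sequence of such replacements, it selects at some finite time a plan with terminal cost at most $\lambda$.
\end{definition}

A strategy may use the entire model, any cost function and unlimited memory. Every receding horizon scheme of horizon $N$ that imposes \eqref{E:plan} is a strategy that makes steps. The conclusion of Theorem 3 of \cite{FT} is that $l^s+\epsilon$ is attained with $w=0$. The perturbations preserve feasibility: a step may end at a nearby state of $\cX_1$, and a transfer at a nearby fixed point. They serve to exclude strategies whose success depends on hitting a point exactly, and they are not meant as a general disturbance model.

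\begin{definition}\label{D:reach}(Robustly reachable level)
The level $\lambda$ is robustly reachable, with margin $\overline{\delta}>0$ and depth $D$, if there is a function $W:\cY\rightarrow\{0,1,\ldots,D\}$ with the following property. For each $y\in\cY$ with $\xi(y)\notin\cF(\lambda)$, there is $\tilde{y}\in\cY(\xi(y))$ such that
\begin{equation}\label{E:W}
W(y')\leq W(y)-1\qquad\text{for all }y'\in\cY\text{ with }d(y',\tilde{y})\leq\overline{\delta}.
\end{equation}
\end{definition}

The cost enters this definition only through the target set $\cF(\lambda)$, and Algorithm 1 uses neither $W$ nor $D$. The next two propositions show that the penalty stays bounded, and that it cannot stay bounded for long.

\begin{proposition}\label{P:upper}
Let Assumptions \ref{A:bounded}--\ref{A:solver} hold, let $\lambda$ be robustly reachable with margin $\overline{\delta}\geq3\delta$, and put
\begin{equation}\label{E:Gamma}
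\Gamma\doteq\gamma+(N+\beta)\Delta+e.
\end{equation}
Then, with or without perturbations, each $h_k$ computed by Algorithm 1 satisfies $h_k\leq\Gamma\,W(y_k)$.
\end{proposition}
\begin{pf}
We use induction on $k\geq1$. If $h_k$ is computed, then $x\doteq\xi(y_k)\notin\cF(\lambda)$. Let $\tilde{y}$ be given by Definition \ref{D:reach} for $y=y_k$, and let $\tilde{V}$ be a plan from $x$ with an enabled move leading to $\tilde{y}$. Taking $y'=\tilde{y}$ in \eqref{E:W} gives $W(y_k)\geq1$.

By \eqref{E:update}, $H_k(\tilde{y})$ is the largest of $0$ and the numbers $h_j\varphi(d(\tilde{y},y_j))$ with $1\leq j<k$. Such a number is nonzero only if $d(\tilde{y},y_j)<3\delta\leq\overline{\delta}$. In that case the induction hypothesis and \eqref{E:W} give $h_j\leq\Gamma W(y_j)\leq\Gamma(W(y_k)-1)$. Therefore
\[
H_k(\tilde{y})\leq\Gamma\,(W(y_k)-1).
\]
The plan $V$ returned by the solver satisfies
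\begin{equation}\label{E:compare}
J(x,V)+H_k(\hat{y}_{k+1})\leq J(x,\tilde{V})+H_k(\tilde{y})+e.
\end{equation}
Hence $h_k\leq\gamma+(N+\beta)\Delta+e+\Gamma(W(y_k)-1)=\Gamma W(y_k)$.
\end{pf}

\begin{proposition}\label{P:count}
Let Assumptions \ref{A:bounded}--\ref{A:solver} hold. Suppose that, under $\delta$-perturbations, Algorithm 1 computes $h_1,\ldots,h_K$, and that none of these exceeds $B$. Then $\gamma K\leq2M(\delta)B$.
\end{proposition}

The proof is in the Appendix. We can now state the main result.

\begin{thm}\label{T:main}
Let Assumptions \ref{A:bounded}--\ref{A:solver} hold. For each level $\lambda$, and in particular for $\lambda=l^s$, the following statements are equivalent:
\begin{description}
\item[a)] $\lambda$ is robustly reachable;
\item[b)] for some $w>0$, some strategy attains $\lambda$ under $w$-perturbations;
\item[c)] for all sufficiently small $\delta>0$, all $\beta\geq0$ and all $\gamma>0$, Algorithm 1 attains $\lambda$ under $\delta$-perturbations.
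\end{description}
If \textbf{a)} holds with margin $\overline{\delta}$ and depth $D$, then any $\delta\leq\overline{\delta}/3$ may be used in \textbf{c)}, and from every $x(0)\in\cF$ the algorithm reaches 5) no later than
\begin{equation}\label{E:T}
\overline{T}\doteq N\Big(1+2\,\frac{\Gamma}{\gamma}\,M(\delta)\,D\Big).
\end{equation}
For $\gamma\geq(N+\beta)\Delta+e$, this gives $\overline{T}\leq N(1+4M(\delta)D)$.
\end{thm}
\begin{pf}
\textbf{a)}$\Rightarrow$\textbf{c)}. By Proposition \ref{P:upper}, every $h_k$ is at most $\Gamma D$. By Proposition \ref{P:count}, at most $2(\Gamma/\gamma)M(\delta)D$ of them are computed. One is computed for each move except the first, and a move lasts at most $N$ time steps. Thus 5) is reached by time $\overline{T}$, and the plan selected there has terminal cost at most $\lambda$.

\textbf{c)}$\Rightarrow$\textbf{b)}. Up to the selection of that plan, Algorithm 1 is a strategy.

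\textbf{b)}$\Rightarrow$\textbf{a)}. We apply the usual backward construction for reachability games to a finite partition. Put $\overline{\delta}=w/2$ and split $\cY$ into $M(\overline{\delta})$ cells of diameter at most $\overline{\delta}$. For a cell $C$, let $C^+$ be the set of nodes at distance at most $\overline{\delta}$ from some point of $C$. Define $G_0=\{y\in\cY:\xi(y)\in\cF(\lambda)\}$ and
\[
\begin{array}{rcl}
A_j&=&\{\text{cells }C:\ C^+\subseteq G_j\},\\[2pt]
G_{j+1}&=&G_0\cup\{y\in\cY:\ \cY(\xi(y))\text{ meets a cell of }A_j\}.
\end{array}
\]
By induction, both sequences are nondecreasing. Hence $A_{i+1}=A_i$ for some $i\leq M(\overline{\delta})$.

We claim that $G_{i+1}=\cY$. Suppose that $y\notin G_{i+1}$. Then each $\hat{y}\in\cY(\xi(y))$ lies in a cell $C\notin A_i=A_{i+1}$. So $C^+$ contains a node $y'\notin G_{i+1}$, and $d(y',\hat{y})\leq2\overline{\delta}=w$. The same argument applies to $y'$. Starting from $x(0)=\xi(y)$, the perturbations can therefore keep all nodes outside $G_{i+1}\supseteq G_0$, whatever the strategy. No plan with terminal cost at most $\lambda$ is then available at any time of selection, which contradicts \textbf{b)}.

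Let $W(y)=\min\{j:y\in G_j\}\leq M(\overline{\delta})+1$. If $\xi(y)\notin\cF(\lambda)$, then $W(y)=j+1$ for some $j\geq0$, and some $\tilde{y}\in\cY(\xi(y))$ lies in a cell of $A_j$. All nodes within $\overline{\delta}$ of $\tilde{y}$ belong to $G_j$, which is \eqref{E:W}.
\end{pf}

The consequences for the closed-loop cost follow from the telescoping argument of \cite{AAR12}.

\begin{thm}\label{T:perf}
Let Assumptions \ref{A:bounded}--\ref{A:solver} hold, and let $l^s$ be robustly reachable with margin $\overline{\delta}\geq3\delta$. Apply Algorithm 1 with $\lambda=l^s$, in nominal operation, from any $x(0)\in\cF$. Then:
\begin{description}
\item[a)] (optimality of the terminal cost) the terminal cost equals $l^s$ for all $t\geq\overline{T}$;
\item[b)] (economic MPC) for all $T\geq1$,
\begin{equation}\label{E:regret}
\sum_{t=0}^{T-1}\big(l(x(t),u(t))-l^s\big)\leq(\overline{T}+N+\beta)\Delta,
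\end{equation}
and so $\overline{J}_\infty\doteq\limsup_{T\rightarrow\infty}\frac1T\sum_{t=0}^{T-1}l(x(t),u(t))\leq l^s$;
\item[c)] (tracking MPC) if $l(x,u)-l^s\geq\alpha(\|(x,u)-z^s\|)$ on $\cF\times\U$ for some $\alpha\in\cK_\infty$, then $(x(t),u(t))\rightarrow z^s$.
\end{description}
\end{thm}
\begin{pf}
\textbf{a)} This follows from Theorems \ref{T:feas} and \ref{T:main}, since no terminal cost is below $l^s$.

\textbf{b)} Consider 5) with a general level $\lambda$, and let $J_t$ be the cost of the plan selected at time $t$. Comparison with the shifted plan gives $J_{t+1}\leq J_t-l(x(t),u(t))+\lambda$. Over any time interval spent in 5), we thus have
\begin{equation}\label{E:telescope}
\sum_t\big(l(x(t),u(t))-\lambda\big)\leq(N+\beta)\Delta.
\end{equation}
There are at most $\overline{T}$ earlier terms in \eqref{E:regret}, and each is at most $\Delta$.

\textbf{c)} By \eqref{E:regret}, the series $\sum_t\alpha(\|(x(t),u(t))-z^s\|)$ converges, so its terms tend to zero.
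\end{pf}

We next verify Definition \ref{D:reach} in three situations. The first is that of \cite{FT}. There, with a large weight, the convergence time does not depend on $M(\delta)$.

\begin{proposition}\label{P:descent}
Let Assumption \ref{A:bounded} and the descent property hold, let $l$ be uniformly continuous on $\cZ$, and let transfers be enabled. Choose $\overline{\delta}>0$ so that $|l(z)-l(z')|<\overline{\epsilon}/2$ for all $z,z'\in\cZ$ with $\|z-z'\|\leq\overline{\delta}$.
\begin{description}
\item[a)] The level $l^s$ is robustly reachable with margin $\overline{\delta}$.
\item[b)] Let also Assumption \ref{A:solver} hold, and take $\lambda=l^s$, $3\delta\leq\overline{\delta}$ and $\beta>0$ with $\beta\overline{\epsilon}\geq2(\eta+e)$. In nominal operation, Algorithm 1 reaches 5) by time $N\max\{1,\,2(l_0-l^s)/\overline{\epsilon}\}$, where $l_0$ is the terminal cost of its first plan.
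\end{description}
\end{proposition}
\begin{pf}
Let $z\in\cZ$ with $\xi(z)\notin\cF(l^s)$. All plans from $\xi(z)$ have terminal cost above $l^s$. The descent property therefore gives one whose terminal pair $\tilde{z}$ satisfies
\begin{equation}\label{E:drop}
l^s<l(\tilde{z})\leq l(z)-\overline{\epsilon}.
\end{equation}

\textbf{a)} Put $W(z)=\lfloor2(l(z)-l^s)/\overline{\epsilon}\rfloor$ on $\cZ$. Each $z'\in\cZ$ within $\overline{\delta}$ of $\tilde{z}$ has $l(z')\leq l(z)-\overline{\epsilon}/2$, so \eqref{E:W} holds. If steps are enabled too, put $W=1+\max_{\cZ}W$ on $\cX_1$. At those nodes any transfer satisfies \eqref{E:W}.

\textbf{b)} We may assume $x(0)\notin\cF(l^s)$. We show by induction that all moves are transfers and that $l(y_{k+1})\leq l(y_k)-\overline{\epsilon}/2$ for $k\geq1$. The first move is a transfer because $H_0\equiv0$. Suppose that the claim holds up to $y_k$ and that $\xi(y_k)\notin\cF(l^s)$. Any $z\in\cZ$ with $l(z)\leq l(y_k)$ is farther than $\overline{\delta}$ from $y_1,\ldots,y_{k-1}$, so $H_k(z)=0$. This applies to the pair $\tilde{z}$ that \eqref{E:drop} associates with $y_k$. Let $z^*$ be the terminal pair returned by the solver. Inequality \eqref{E:compare}, with $\tilde{y}=\tilde{z}$, gives
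\[
\beta\,l(z^*)\leq\beta\,(l(y_k)-\overline{\epsilon})+\eta+e,
\]
whence $l(z^*)\leq l(y_k)-\overline{\epsilon}/2$. Thus $H_k(z^*)=0$, the transfer is chosen, and $y_{k+1}=z^*$.

Suppose that $K\geq2$ moves are made. Then \eqref{E:drop} applies at $y_{K-1}$, so that $l^s+\overline{\epsilon}<l(y_{K-1})\leq l_0-(K-2)\overline{\epsilon}/2$. Hence $K<2(l_0-l^s)/\overline{\epsilon}$.
\end{pf}

\begin{remark}\label{R:FT}
The hypotheses of Theorem 3 of \cite{FT} thus yield Theorem \ref{T:perf}, in which the tolerance $\epsilon$ and the lower bound on $\beta$ have disappeared. If $\beta$ is tuned as in \cite{FT}, part \textbf{b)} applies with $e=0$. Its proof then shows that a global minimizer of $J$ has zero penalty and so solves $\cQ$ exactly. In that case the solver assumed in \cite{FT} is sufficient.
\end{remark}

In the second situation the cost may have any number of local minima.

\begin{proposition}\label{P:connected}
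Let Assumption \ref{A:bounded} hold, let $\cZ$ be connected, and let transfers be enabled. Suppose that there is $\rho>0$ such that, for all $z,z'\in\cZ$ with $\|z-z'\|\leq\rho$, some plan from $\xi(z)$ has terminal pair $z'$. Then $l^s$ is robustly reachable with margin $\rho/2$ and depth $2M(\rho/2)$.
\end{proposition}
\begin{pf}
Let $W(z)$ be the least number of links in a chain of points of $\cZ$ from $z$ to $z^s$ whose links have length at most $\rho/2$. The set on which $W$ is finite is nonempty, open and closed in $\cZ$, so it is all of $\cZ$. A shortest chain has at most two points in any set of diameter at most $\rho/2$, so $W\leq2M(\rho/2)-1$.

If $\xi(z)\notin\cF(l^s)$, then $\|z-z^s\|>\rho$ and $W(z)\geq3$. The point $\tilde{z}$ two links further along a shortest chain can be reached by a transfer, and $W(\tilde{z})=W(z)-2$. Each $z'\in\cZ$ within $\rho/2$ of $\tilde{z}$ has $W(z')\leq W(z)-1$. Nodes in $\cX_1$, if any, are treated as in Proposition \ref{P:descent}.
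\end{pf}

The third situation requires neither descent nor connectedness. It compares Algorithm 1 with schemes that are not assumed to be robust at all.

\begin{thm}\label{T:horizon}
Let $f$ be continuous, let $\cZ$ be compact, and let both moves be enabled. Suppose that:
\begin{description}
\item[I)] for some integer $\nu$, each steady state $\overline{x}$ has a neighborhood in $\R^n$ whose points can be steered to $\overline{x}$ in $\nu$ steps without violating the constraints;
\item[II)] some strategy with horizon $N_0$, started from any steady state in nominal operation, eventually selects a plan with terminal cost at most $\lambda$, and its predicted states $x(j|t)$, $j\geq1$, lie in the interior of $\X$.
\end{description}
Then $\lambda$ is robustly reachable for every horizon $N\geq N_0+\nu$. If Assumptions \ref{A:bounded}--\ref{A:solver} hold for such a horizon, Algorithm 1 with small enough $\delta$ therefore attains $\lambda$ from all of $\cF$.
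\end{thm}
\begin{pf}
The sets $\cX_1$ and $\cF(\lambda)$ refer to the horizon $N$. Fix a steady state $\overline{x}$. Run the given strategy from $\overline{x}$ until it selects a plan with terminal cost at most $\lambda$, and apply the first input of that plan. This produces inputs $u_0,\ldots,u_{K-1}$ and states $x_0=\overline{x},x_1,\ldots,x_K$, with $K\geq1$.

Each $x_j$ with $j\geq1$ is a predicted state. It lies in the interior of $\X$, and some inputs take it through that interior to a steady state in at most $N_0-1$ steps. By continuity, the same inputs take all points near $x_j$, within $\X$, into the neighborhood given by I). These points therefore reach the same steady state in at most $N_0-1+\nu\leq N-1$ steps. So $x_j$ is interior to $\cX_1$ for $j\geq1$, and $x_K$ is also interior to $\cF(\lambda)$.

Proceeding backwards from $j=K$, choose open balls $B_j$ with centers $x_j$ and radii $r_j$ such that $B_K\subseteq\cF(\lambda)$, $B_j\subseteq\cX_1$ for $j\geq1$, and
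\[
\|f(x,u_j)-x_{j+1}\|<r_{j+1}/2\qquad\text{for }x\in B_j,\ 0\leq j<K.
\]
The set of steady states is compact. We can thus keep finitely many of these sequences of balls so that their initial balls cover it. Let $\overline{\delta}$ be half of the smallest radius that occurs, and let $D-1$ be the largest $K$. Define $W(y)$ as the least value of $K-j$ over the retained balls $B_j$ that contain $\xi(y)$, and put $W(y)=D$ if there is none.

Let $\xi(y)\notin\cF(\lambda)$. If $W(y)=D$, any transfer satisfies \eqref{E:W}, because $W\leq D-1$ on $\cZ$. Otherwise $W(y)=K-j$ for a ball $B_j$ containing $\xi(y)$, and $j<K$. The point $\tilde{y}=f(\xi(y),u_j)$ lies in $\cX_1$, so it is the node of a step. All nodes within $\overline{\delta}$ of it lie in $B_{j+1}$, and \eqref{E:W} follows. The last claim is given by Theorem \ref{T:main}.
\end{pf}

\begin{remark}\label{R:horizon}
By the implicit function theorem, I) holds with $\nu=n$ if $f$ is continuously differentiable, $\cZ$ lies in the interior of $\X\times\U$, and the linearization at each point of $\cZ$ is controllable. The interior condition in II) is void when there are no state constraints. Under these conditions, no redesign of the cost or of the switching logic can save more than $n$ prediction steps over Algorithm 1.
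\end{remark}

So far the designer has had to supply a level and a resolution. Both can be found on line, at the price of an asymptotic conclusion. Define
\[
l^{\mathrm{r}}\doteq\inf\{\lambda:\lambda\text{ is robustly reachable}\}.
\]
Every $\lambda\geq\sup_{\cZ}l$ is robustly reachable, since then $\cF(\lambda)=\cF$, and no $\lambda<l^s$ is. By Theorem \ref{T:main}, no strategy attains a level below $l^{\mathrm{r}}$ under perturbations of any positive size.

\medskip
\noindent\textbf{Algorithm 2} \emph{(Control with self-tuning level and resolution)}\\
{\itshape Choose $\beta\geq0$, $\gamma>0$ and any bounds $\underline{\lambda}\leq l^s$, $\overline{\lambda}\geq\sup_{\cZ}l$. Carry out the following stages for $i=1,2,\ldots$
\begin{enumerate}
\item (search) For $j=0,1,\ldots,i$ in turn, restart Algorithm 1 from the current state with $\delta=1/i$ and $\lambda=\underline{\lambda}+j(\overline{\lambda}-\underline{\lambda})/i$. Abandon the run if its feasibility test still fails after $i^{\,n+m+1}$ moves. Stop at the first level $\lambda_i$ for which the test succeeds.
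\item (operation) Apply 5) of Algorithm 1 with level $\lambda_i$ for $i^{\,n+m+3}$ time steps.
\end{enumerate}}

\begin{thm}\label{T:free}
Let Assumptions \ref{A:bounded}--\ref{A:solver} hold. For every $x(0)\in\cF$, the nominal closed loop given by Algorithm 2 satisfies the constraints, and $\overline{J}_\infty\leq l^{\mathrm{r}}$. Outside a set of times of density zero, the upper limit of its terminal cost is at most $l^{\mathrm{r}}$.
\end{thm}
\begin{pf}
Each search ends, since the test succeeds at once for $j=i$. Feasibility and constraint satisfaction follow as in Theorem \ref{T:feas}.

Let $\lambda\leq\overline{\lambda}$ be robustly reachable with margin $\overline{\delta}$ and depth $D$. The same $W$ serves for all higher levels. Since $M(1/i)=O(i^{\,n+m})$, for all large $i$ we have $3/i\leq\overline{\delta}$ and $1+2(\Gamma/\gamma)M(1/i)D\leq i^{\,n+m+1}$. By the count of moves in the proof of Theorem \ref{T:main}, no run with level at least $\lambda$ is then abandoned. Hence $\lambda_i\leq\lambda+(\overline{\lambda}-\underline{\lambda})/i$, and so $\limsup_i\lambda_i\leq l^{\mathrm{r}}$.

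The search of stage $i$ lasts at most $Ni^{\,n+m+2}$ time steps. If time $T$ falls in stage $i$, the total time spent searching up to $T$ is at most $Ni^{\,n+m+3}$. On the other hand $T\geq\sum_{s<i}s^{\,n+m+3}$, which is of order $i^{\,n+m+4}$. The search times thus have density zero, and $i=o(T)$. During operation in stage $i$ the terminal cost is at most $\lambda_i$, which proves the last claim.

Finally, consider $\sum_{t<T}(l(x(t),u(t))-l^{\mathrm{r}})$. Each search time contributes at most $\Delta$. By \eqref{E:telescope}, the first $L$ time steps of operation in stage $s$ contribute at most $L(\lambda_s-l^{\mathrm{r}})+(N+\beta)\Delta$. Division by $T$ gives $\overline{J}_\infty\leq l^{\mathrm{r}}$.
\end{pf}

It remains to ask whether the bound \eqref{E:T} is of the right size, and whether a margin is needed in nominal operation. Call a strategy \emph{predictive} if it is given $\X,\U,\cZ,l$ and $N$, but learns about $f$ only through the sets of all plans, with their predicted states, from the states it has visited. It may use both moves, randomization and unlimited computation. Algorithms 1 and 2, and Algorithm 3 of \cite{FT}, are predictive once their parameters are set and their solver uses only this information.

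\begin{thm}\label{T:lower}
Let $N\geq1$ and fix a predictive strategy. There are systems with continuous $f$ and $l$ and compact $\X$ and $\U$, satisfying Assumption \ref{A:bounded}, with the following properties in nominal operation.
\begin{description}
\item[a)] (convergence time) For all integers $D\geq4$ and $M\geq2D$, there is such a system in which $\cZ$ has $M$ points and $l^s$ is robustly reachable, using transfers only, with depth $D$. From a certain initial state, the expected time until the strategy selects a plan with terminal cost $l^s$ is at least $NMD/8$.
\item[b)] (need for a margin) There is such a system in which some strategy attains $l^s$ from all of $\cF$, while from a certain initial state the given strategy almost surely never does.
\end{description}
\end{thm}
\begin{pf}
Take an integer $p\geq1$ and a nonempty compact set $I\subseteq[1,2]$. Let $\U=\{-1,0\}\cup I$. Let $\X\subset\R^2$ consist of a goal, a path, and one branch for each $i\in I$:
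\[
g=(-1,0),\quad s_j=(j,0)\ \ (0\leq j\leq Np),\quad b_{i,j}=(Np+j,\,i)\ \ (1\leq j\leq N).
\]
For a real parameter $\theta$, define $f_\theta$ on $\X\times\U$ as follows.
\begin{itemize}
\item An input $u\in I$ maps $s_j$ to $s_{j+1}$ for $j<Np$, and $s_{Np}$ to $b_{u,1}$. It maps $b_{i,j}$ to $b_{i,j+1}$ for $j<N$, and both $b_{i,N}$ and $g$ to $s_0$.
\item The input $0$ keeps at rest the states $g$, $s_0,s_N,\ldots,s_{Np}$, and $b_{i,N}$ for $i\in I$.
\item The input $-1$ maps $b_{i,N}$ to $(-1,\,i-\theta)$. This point is $g$ if $i=\theta$, and is outside $\X$ otherwise.
\item All other pairs are mapped to $(-2,0)\notin\X$.
\end{itemize}
This map is affine on each of finitely many disjoint compact sets, so by Tietze's theorem it has a continuous extension. Let $\cZ$ be the set of all admissible fixed points, which are those of the second item. Put $l(x,u)=\min\{1,\|x-g\|\}$. Then $l^s=0$, and all fixed points other than $(g,0)$ have cost $1$.

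Let $\theta\in I$ and $x(0)=s_0$. A plan ending at $g$ becomes available only after branch $\theta$ has been entered. From a state of $\X$ outside that branch, at least $N$ steps are needed to reach $b_{\theta,N}$. The plans from such a state, and their predicted states, are therefore the same for $f_\theta$ as for $f_0$. Let $i_1,i_2,\ldots$ be the finite or infinite random list of the branches that the strategy enters when it controls $f_0$. With the same random choices, its run on $f_\theta$ agrees with its run on $f_0$ until it first enters branch $\theta$. Each entry into a branch is preceded by a new passage from $s_0$ to $s_{Np}$. Hence the convergence time for $f_\theta$ is at least
\begin{equation}\label{E:rank}
Np\,\inf\{k:i_k=\theta\},\qquad\text{where }\inf\varnothing=\infty.
\end{equation}

\textbf{a)} Take $p=D-2\geq D/2$, and let $I$ have $q=M-D\geq M/2$ points. Then $\cZ$ has $p+2+q=M$ points. Identifying them with their states, put
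\[
W(g)=W(b_{\theta,N})=0,\quad W(s_{Nj})=p+1-j,\quad W(b_{i,N})=p+2\ \ (i\neq\theta).
\]
This function satisfies Definition \ref{D:reach} for transfers, with any margin smaller than the least distance between points of $\cZ$. For every list $i_1,i_2,\ldots$, the mean of \eqref{E:rank} over $\theta\in I$ is at least $Np(q+1)/2\geq NMD/8$. For some $\theta$ the expectation is therefore at least this large.

\textbf{b)} Take $p=1$ and $I=[1,2]$. For each $k$, the event $i_k=\theta$ has positive probability for at most countably many $\theta$. So \eqref{E:rank} is almost surely infinite for some $\theta\in I$. A strategy that knows $\theta$ attains $l^s$ from all of $\cF$: it makes any transfer, and then proceeds to $b_{\theta,N}$ by further transfers.
\end{pf}

On the systems of part \textbf{a)}, Algorithm 1 with transfers only, small $\delta$ and large $\gamma$ needs at most $N(1+4MD)$ time steps. The product $NM(\delta)D$ in \eqref{E:T} thus cannot be improved in general by more than a constant factor.

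\section{Examples}\label{S:Example}
In all three examples, $\cZ$ is the set of all admissible fixed points.

\subsection{Tracking MPC with a local minimum}
Consider $x(t+1)=x(t)+u(t)$ with $\X=[0,3]$, $\U=[-a,a]$, $a>0$, and
\[
l(x,u)=\min\{|x|,\,1+|x-3|\}+|u|.
\]
On $\cZ=[0,3]\times\{0\}$ the cost has its global minimum $0$ at $x=0$, and a local minimum $1$ at $x=3$. The descent property at the latter point requires $Na>2$.

Suppose that $Na\leq1/2$ and $x(0)=3$. Then every strategy with a nonincreasing terminal cost fails, however its weight is tuned. Indeed, its first terminal state lies in $[5/2,3]$ and has cost at most $3/2$. All later terminal states therefore lie in $[0,3/2]\cup[5/2,3]$. Two consecutive ones differ by at most $(2N-1)a<1$, so the terminal cost never falls below $1$.

Proposition \ref{P:connected}, on the other hand, applies with $\rho=a$ for every $N\geq1$. Since $l(x,u)\geq\|(x,u)\|/3$, Theorem \ref{T:perf} shows that Algorithm 1, with transfers, $\lambda=0$ and $\delta\leq a/6$, drives the state to the origin.

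\subsection{Economic MPC with isolated steady states}
For an integer $L\geq3$, consider a process that either advances or is reset:
\[
x(t+1)=u(t)\min\{x(t)+1/L,\,1\},\qquad\X=[0,1],\quad\U=\{0,1\},
\]
with $l(x,u)=\min\{2,\,|(1-x)(1+2x)|\}$. The only fixed points are $(0,0)$, with cost $1$, and $(1,1)$, with cost $0$. No path of steady states joins them, and no transfer leads from the first to the second unless $N\geq L$. In particular, the descent property requires $N\geq L$.

Take $N=2$. From $x=0$ there are two plans: to stay at rest, or to advance and be reset. The second is more expensive, so minimizing $J$ keeps the state at $0$ for every $\beta$. Now let steps be enabled. We have $\cX_1=[0,1]$ and $\cF(0)\cap\X=[1-2/L,1]$. The function $W(y)=\lceil2L(1-\xi(y))\rceil$ satisfies \eqref{E:W} with $\overline{\delta}=1/(2L)$, using the step with $u=1$. Algorithm 1 with $\delta\leq1/(6L)$ therefore attains the optimum with $N=2$, however large $L$ is.

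\subsection{Linear-quadratic economic MPC}
The last example shows that the tolerance in \cite{FT} is not an artifact of the analysis. Let $x(t+1)=x(t)+u(t)$, $\X=[-3,3]$, $\U=[-2,2]$, $N=1$ and $l(x,u)=x^2+(u+1)^2$. The problem is convex, $l^s=1$, and the descent property holds with $\overline{\epsilon}=4$.

Apply Algorithm 3 of \cite{FT} with $\beta\geq1$ from $x(0)=-3$, so that $x(1)\leq-1\leq-1/\beta$. At a state $x\leq-1/\beta$, the unconstrained minimizer of $J$ leads to $(x-1)/(1+\beta)\in[x,-1/\beta]$. For $t\geq1$ the feasible successors form an interval containing $x(t)$, and the shifted plan keeps the state at rest. Hence $x(t)\leq x(t+1)\leq-1/\beta$ for all $t\geq1$. The state converges, the input tends to zero, and $\overline{J}_\infty\geq l^s+1/\beta^2$.

The accumulated excess cost thus grows linearly for every such $\beta$. With Algorithm 1 it is bounded, by Proposition \ref{P:descent} and Theorem \ref{T:perf}. Here the gain comes from the test at 2), whereas the first two examples also need the penalty.

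\section{Conclusions}\label{S:Concl}
For bounded problems solved globally up to a fixed error, we have characterized the terminal costs that can be attained under a generalized terminal state constraint in spite of small feasibility-preserving perturbations. A single algorithm attains each of them in finite time, and its time bound is of optimal order in the worst case among predictive strategies. The descent assumption of \cite{FT} is a special case, in which the optimum is now attained exactly. The price of this generality is a nonconvex auxiliary problem, and a search whose length may grow exponentially with the dimension. Purely local solvers, and disturbances that destroy feasibility, are not covered by these results.

\section*{Appendix}
\emph{Proof of Proposition \ref{P:count}.} Partition $\cY$ into $M(\delta)$ cells of diameter at most $\delta$, and let $C_k$ be the cell containing $y_k$, for $1\leq k\leq K+1$. For each cell $C$, define
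\[
\mu_k(C)\doteq\max\big(\{0\}\cup\{h_j:1\leq j<k,\ C_j=C\}\big)\in[0,B].
\]
From $\mu_k$ to $\mu_{k+1}$ only the value at $C_k$ can change. Let $a_k\doteq\mu_{k+1}(C_k)-\mu_k(C_k)\geq0$. Then
\begin{equation}\label{E:app1}
\sum_{k=1}^Ka_k=\sum_C\mu_{K+1}(C)\leq M(\delta)B,\qquad\mu_{k+1}(C_{k+1})\leq\mu_k(C_{k+1})+a_k.
\end{equation}
If $j<k$ and $C_j=C_{k+1}$, then
\[
d(\hat{y}_{k+1},y_j)\leq d(\hat{y}_{k+1},y_{k+1})+d(y_{k+1},y_j)\leq2\delta,
\]
so that $H_k(\hat{y}_{k+1})\geq h_j$. Thus $H_k(\hat{y}_{k+1})\geq\mu_k(C_{k+1})$, and \eqref{E:update} gives
\[
\mu_k(C_k)+a_k=\mu_{k+1}(C_k)\geq h_k\geq\gamma+\mu_k(C_{k+1}).
\]
Together with the second relation in \eqref{E:app1}, this yields
\[
\gamma\leq\mu_k(C_k)-\mu_{k+1}(C_{k+1})+2a_k.
\]
Sum over $k=1,\ldots,K$. Since $\mu_1\equiv0$ and $\mu_{K+1}\geq0$, the first relation in \eqref{E:app1} gives $\gamma K\leq2M(\delta)B$.\hfill$\Box$

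\begin{thebibliography}{99}

\bibitem{AAR12} D. Angeli, R. Amrit and J. B. Rawlings. On average performance and stability of economic model predictive control. \emph{IEEE Transactions on Automatic Control}, 57:1615--1626, 2012.

\bibitem{FT} L. Fagiano and A. R. Teel. On generalized terminal state constraints for model predictive control. arXiv:1207.0788, 2012. Statement numbers refer to this version. See also: Generalized terminal state constraint for model predictive control, \emph{Automatica}, 49:2622--2631, 2013.

\bibitem{KS95} S. Koenig and R. G. Simmons. Real-time search in non-deterministic domains. In \emph{Proceedings of the 14th International Joint Conference on Artificial Intelligence}, pages 1660--1667, 1995.

\bibitem{KS96} S. Koenig and R. G. Simmons. The effect of representation and knowledge on goal-directed exploration with reinforcement-learning algorithms. \emph{Machine Learning}, 22:227--250, 1996.

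\bibitem{KMA20} J. K\"ohler, M. A. M\"uller and F. Allg\"ower. Periodic optimal control of nonlinear constrained systems using economic model predictive control. \emph{Journal of Process Control}, 92:185--201, 2020. arXiv:2005.05245.

\bibitem{KZSCZ25} J. K\"ohler, D. Zhang, R. Soloperto, A. Carron and M. Zeilinger. An MPC framework for efficient navigation of mobile robots in cluttered environments. arXiv:2509.15917, 2025.

\bibitem{Korf90} R. E. Korf. Real-time heuristic search. \emph{Artificial Intelligence}, 42:189--211, 1990.

\bibitem{LAAC08} D. Limon, I. Alvarado, T. Alamo and E. F. Camacho. MPC for tracking piecewise constant references for constrained linear systems. \emph{Automatica}, 44:2382--2387, 2008.

\bibitem{LFAA18} D. Limon, A. Ferramosca, I. Alvarado and T. Alamo. Nonlinear MPC for tracking piece-wise constant reference signals. \emph{IEEE Transactions on Automatic Control}, 63:3735--3750, 2018.

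\bibitem{MRRS00} D. Q. Mayne, J. B. Rawlings, C. V. Rao and P. O. M. Scokaert. Constrained model predictive control: stability and optimality. \emph{Automatica}, 36:789--814, 2000.

\bibitem{MA95} A. W. Moore and C. G. Atkeson. The parti-game algorithm for variable resolution reinforcement learning in multidimensional state-spaces. \emph{Machine Learning}, 21:199--233, 1995.

\bibitem{MAA13} M. A. M\"uller, D. Angeli and F. Allg\"ower. Economic model predictive control with self-tuning terminal cost. \emph{European Journal of Control}, 19:408--416, 2013.

\bibitem{MAA14} M. A. M\"uller, D. Angeli and F. Allg\"ower. On the performance of economic model predictive control with self-tuning terminal cost. \emph{Journal of Process Control}, 24:1179--1186, 2014.

\bibitem{NYW19} C. Ni, L. F. Yang and M. Wang. Learning to control in metric space with optimal regret. In \emph{Proceedings of the 57th Allerton Conference on Communication, Control, and Computing}, 2019.

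\bibitem{SKA23} R. Soloperto, J. K\"ohler and F. Allg\"ower. A nonlinear MPC scheme for output tracking without terminal ingredients. \emph{IEEE Transactions on Automatic Control}, 68, 2023.

\bibitem{SMA22} R. Soloperto, A. Mesbah and F. Allg\"ower. Safe exploration and escape local minima with model predictive control under partially unknown constraints. arXiv:2205.03614, 2022.

\bibitem{VOBL20} A. Vemula, Y. Oza, J. A. Bagnell and M. Likhachev. Planning and execution using inaccurate models with provable guarantees. arXiv:2003.04394, 2020.

\end{thebibliography}

\end{document}
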